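\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Worst-Case Limits of Cost-Independent Data Reduction\\ Before Decentralized Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Zhu and Chen gave conditions under which sensors can reduce their data before quantization without increasing the Bayesian risk, whatever the cost function. We determine how much reduction remains possible in the worst case when no condition is placed on the dependence between the observations. Consider two sensors with $L$-level quantizers, $M$ hypotheses and $J$ decisions, and require one pair of local statistics to lose at most $\eps$ for every cost with values in $[0,1]$. For fixed $M,L,J\ge2$, the number of bits that each sensor must retain is $\Theta(\eps^{-(D-1)/2})$ in the worst case, where $D=M(\min\{J,L^2\}-1)$. For binary decisions, fixed $L$ and any fixed $\eps<1/2$, it is $2^{\Theta(M)}$. With conditionally independent observations, $M\log_2(1+M/\eps)$ bits suffice. Both worst-case orders are attained by simply storing the outputs of a list of quantizers, so no general principle of data reduction can improve on such a list in order. The lower bounds hold even in models that have locally and globally sufficient statistics of constant size and of $O(\log M)$ bits, respectively.
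\end{abstract}

\section{Introduction}

Much of the value of a sufficient statistic is that it can be computed before the inference problem has been fully specified. In binary detection, for example, a sensor that keeps the likelihood ratio can discard its data and still serve any prior and any assignment of costs to the two kinds of error. This remains true in a network whose sensors must quantize their reports, provided that the observations are conditionally independent \cite{Tsi}.

Xu, Zhu and Chen \cite{XZC} studied what happens under dependence. They showed that quantizing globally sufficient statistics can be worse than quantizing the raw data. They also showed that nothing is lost if each local statistic is sufficient for a hidden variable that makes the observations conditionally independent, as in the hierarchical conditional independence (HCI) model of \cite{CCV}. Their equivalent factorization condition amounts to the Markov chain
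\begin{equation}\label{eq:xzc}
X_1-T_1(X_1)-(\theta,X_2).
\end{equation}
The statistics in these results do not depend on the cost. If the cost is known, the output of an optimal quantizer is itself a lossless reduction \cite[Example 8]{XZC}, although one that does nothing to simplify the design. The paper closes by asking for more general conditions.

Any such condition is useful only to the extent that small statistics can satisfy it. This leads to our question: \textit{with arbitrarily dependent observations, how many bits must a sensor retain so that quantizing the retained data is nearly optimal for every cost?}

There is always a crude solution. One can design quantizers for a list of costs and retain all of their outputs. Our first result is that, for fixed finite numbers of hypotheses, levels and decisions, a well chosen list is optimal in the worst case up to a constant factor. The number of \emph{bits} is then a power of $1/\eps$, where $\eps$ is the permitted excess risk, and we find the exponent. For binary detection with an unknown prior it is $1/2$. By comparison, $O(\log(1/\eps))$ bits suffice in an HCI model with a finite hidden variable.

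Our second result concerns a large number $M$ of hypotheses. We construct a model and a family of binary questions about the parameter, each of which can be answered almost without error from one bit per sensor. Unless a sensor retains $2^{\Omega(M)}$ bits, half of these questions can be answered hardly better than by tossing a coin. The storage requirement stays superpolynomial even if the reduced system may use $M^{0.99}$ quantization levels.

In both constructions there are small statistics $S_1,S_2$ that are locally and globally sufficient, and that satisfy \eqref{eq:xzc} with $X_2$ replaced by $S_2$. The lower bounds apply to all statistics, so they limit every possible extension of the conditions in \cite{XZC}.

Several lines of earlier work are related. Blocker and Meng \cite{BM} bound the compression attainable by distributed sufficient preprocessing when no quantizer follows. For a single observer, preserving all Bayes risks exactly requires sufficiency (see \cite{dH} for a recent account), and approximate reduction amounts to quantizing the posterior \cite{BNOP,BPS}. Tsitsiklis and Athans \cite{TA} showed that dependence makes quantizer design computationally hard; our bounds hold regardless of computation. Lehrer, Rosenberg and Shmaya \cite{LRS} compare information structures for teams, and show that signals which leave each member's beliefs unchanged can still have value. The same phenomenon underlies the nonlocal boxes of \cite{PR} and their use in communication complexity \cite{vD}, and our models are built from such boxes. We know of no earlier bounds on the worst-case size of a reduction that is to be followed by decentralized quantization.

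We also borrow three tools: polytope approximation \cite{BI}, the analysis of functions close to a single coordinate \cite{FKN,ADFS}, and the entropy bound for random access codes \cite{Nay}. The main new step is a model in which the good quantizers read single coordinates of the data, the coordinates at each sensor are conditionally independent, and the resulting channels fill out a piece of a sphere of the largest possible dimension.

Section \ref{sec:upper} formulates the problem and gives the upper bounds. Section \ref{sec:eps} proves the lower bound for small excess risk, and Section \ref{sec:M} the lower bound for many hypotheses. Section \ref{sec:end} discusses the scope of the results.

\section{Data Reduction for an Unspecified Cost}\label{sec:upper}

Write $[n]=\{1,\dots,n\}$ and let $M,L,J\ge2$. Entropies are in bits. A \emph{model} is a joint distribution of a parameter $\theta\in[M]$ and two observations $X_1,X_2$. A \emph{system} consists of quantizers $U_i=\gamma_i(X_i)\in[L]$ and a fusion rule $h:[L]^2\to[J]$. For a cost $d:[M]\times[J]\to[0,1]$, let
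\[
R(d)=\inf_{\gamma_1,\gamma_2,h}E\,d\bigl(\theta,h(U_1,U_2)\bigr).
\]
Given local statistics $T_i=T_i(X_i)$, let $R'(d)$ be the same infimum over quantizers that depend on $X_i$ only through $T_i$.

\begin{definition}
The pair $(T_1,T_2)$ is \emph{$\eps$-optimal} if $R'(d)\le R(d)+\eps$ for every cost $d$. It \emph{retains $b$ bits} if each $T_i$ takes at most $2^b$ values. We denote by $b^*(M,L,J,\eps)$ the least $b$ such that every model has an $\eps$-optimal pair that retains $b$ bits.
\end{definition}

The statistics may depend on the model and on $L$, $J$ and $\eps$. The quantizers and the fusion rule may depend on the cost as well. Structural optimality in the sense of \cite{XZC}, for all costs, is the case $\eps=0$.

\subsection{Conditionally Independent Observations}

We first record what the HCI condition gives in these terms. The statistic is a rounded version of the one in \cite[Theorem 4]{XZC}.

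\begin{proposition}\label{prop:hci}
Suppose that $\theta$, $X_1$ and $X_2$ are mutually independent given a variable $W$ with $m$ values. For $\eps>0$ there is an $\eps$-optimal pair that retains $m\log_2(1+m/\eps)$ bits.
\end{proposition}

For conditionally independent observations, take $W=\theta$ and $m=M$.

\begin{IEEEproof}
Let $\mu_i=\sum_wP(X_i\in\cdot\mid W=w)$, a measure of mass $m$, and let $q_{iw}\in[0,1]$ be the density of its $w$th term with respect to $\mu_i$. Let $T_i$ be the list of the $m$ integers $\lfloor mq_{iw}(X_i)/\eps\rfloor$. Sensor $i$ can privately draw $\tilde X_i$ from $\mu_i$ conditioned on the observed value of $T_i$. Given $W=w$, the density of $\tilde X_i$ is within $\eps/m$ of $q_{iw}$, so its law is within $\eps/2$ of that of $X_i$ in total variation. Hence $(\theta,\tilde X_1,\tilde X_2)$ is within $\eps$ of $(\theta,X_1,X_2)$. Running any system on $(\tilde X_1,\tilde X_2)$ therefore adds at most $\eps$ to its risk. The result is a mixture of deterministic systems based on $(T_1,T_2)$, one of which is at least as good.
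\end{IEEEproof}

\subsection{Conditionally Dependent Observations}

For a general model we retain the outputs of a list of quantizers. Throughout the paper,
\[
n=\min\{J,L^2\},\qquad D=M(n-1).
\]

\begin{theorem}\label{thm:upper}
For $0<\eps\le1$,
\[
b^*(M,L,J,\eps)\le C\eps^{-(D-1)/2},\qquad
b^*(M,L,2,\eps)\le\lceil3/\eps\rceil^M\log_2L,
\]
where $C$ depends only on $M,L,J$.
\end{theorem}

We use the theorem of Bronshteyn and Ivanov \cite{BI} (see also \cite{AFM}): for $0<\delta\le1$, a compact convex set of diameter at most $2$ in $\mathbb R^D$ is within Hausdorff distance $\delta$ of a polytope with at most $C_D\delta^{-(D-1)/2}$ vertices.

\begin{IEEEproof}
Every fusion rule can be written as $\phi\circ\tilde h$ with $\tilde h:[L]^2\to[n]$ and $\phi:[n]\to[J]$. Let $\mathcal P$ be the set of all attainable laws of $(\theta,\tilde h(U_1,U_2))$. Since the prior is fixed, $\mathcal P$ lies in an affine space of dimension $D$. For given $d$ and $\phi$, the risk is a linear function on $\mathcal P$ of Euclidean norm at most $\sqrt{Mn}$.

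Approximate the closed convex hull of $\mathcal P$ with $\delta=\eps/(3\sqrt{Mn})$. By Carath\'eodory's theorem, each vertex is within $2\delta$ of a convex combination of $D+1$ points of $\mathcal P$. This gives $O(\eps^{-(D-1)/2})$ points of $\mathcal P$, and for each $d$ and $\phi$ the best of them is within $\eps$ of the infimum. Let $T_i$ list the outputs at sensor $i$ of the corresponding quantizers.

If $J=2$, the differences between the risks of systems depend on $d$ only through the vector $(d(\theta,2)-d(\theta,1))_\theta\in[-1,1]^M$. Choose $\lceil3/\eps\rceil^M$ points that approximate every such vector to within $\eps/3$ in each coordinate. For each point, retain the quantizer outputs of a system that is within $\eps/3$ of optimal.
\end{IEEEproof}

\section{A Matching Lower Bound for Small Excess Risk}\label{sec:eps}

Our models will have local statistics $S_i=S_i(X_i)$ that satisfy
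\begin{equation}\label{eq:suff}
\theta-(S_1,S_2)-(X_1,X_2),\qquad X_1-S_1-(\theta,S_2),\qquad X_2-S_2-(\theta,S_1).
\end{equation}
In particular, these statistics are both globally and locally sufficient.

\begin{theorem}\label{thm:main}
For all $M,L,J\ge2$ there are constants $c,\eps_0>0$ and a model with a uniform prior that has the following properties.
\begin{enumerate}
\item There are finite-valued statistics $S_1,S_2$ satisfying \eqref{eq:suff}.
\item For $0<\eps\le\eps_0$, every $\eps$-optimal pair has $H(T_i)\ge c\,\eps^{-(D-1)/2}$ for $i=1,2$.
\end{enumerate}
Consequently $b^*(M,L,J,\eps)=\Theta(\eps^{-(D-1)/2})$ as $\eps\to0$.
\end{theorem}

One model serves for all $\eps$. Thus every pair that is structurally optimal for all costs in this model has infinite entropy, although finite sufficient statistics exist. The observations are infinite sequences, but for a given $\eps$ the proof also works with finitely many coordinates.

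The model has two modes, and both sensors see which one is in force. In the \emph{main mode}, each sensor observes a sequence of $L$-ary symbols, and the $j$th pair of symbols is tuned to the $j$th of a sequence of costs. The \emph{calibration mode} forces a particular fusion rule. The small sufficient statistics come from the following device, which reveals $\theta$ to the two sensors jointly but is of almost no use after coarse quantization.

\begin{lemma}\label{lem:lock}
Let $p>M$ be prime. Let $Y_1$ be uniform on $\mathbb F_p^2$ and $t$ uniform on $\mathbb F_p$, independently of each other and of $\theta$, and put $Y_2=Y_1+(t,t^2+\theta)$. Then $\theta$ is a function of $(Y_1,Y_2)$. Given $\theta$, each $Y_i$ is uniform, and $|E[\chi(Y_2-Y_1)\mid\theta]|\le p^{-1/2}$ for every nontrivial character $\chi$ of $\mathbb F_p^2$. In particular, the maximal correlation of $Y_1$ and $Y_2$ given $\theta$ is at most $p^{-1/2}$.
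\end{lemma}

\begin{IEEEproof}
If $Y_2-Y_1=(x,y)$, then $\theta=y-x^2$ in $\mathbb F_p$. The expectation of a nontrivial character is either zero or $1/p$ times a quadratic Gauss sum, whose modulus is $\sqrt p$. The characters diagonalize the conditional expectation operator.
\end{IEEEproof}

\subsection{The Main Mode}

Fix a map $h_0$ from $[L]^2$ onto $[n]$ such that no diagonal pair has the same value as an off-diagonal pair. This is possible because $2\le n\le L^2$. Viewed as a table, $h_0$ has distinct rows and distinct columns.

Let $\mathcal H$ be the space of functions $r(\theta,a)$ on $[M]\times[L]^2$ that depend on $a=(a_1,a_2)$ only through $h_0(a)$ and satisfy $\sum_ar(\theta,a)=0$ for each $\theta$. We think of these functions as rewards. The space has dimension $D$, and we give it the inner product $\ip r{r'}=\sum_{\theta,a}r(\theta,a)r'(\theta,a)$. Put $\sigma(1)=1$, $\sigma(2)=-1$ and $\sigma(\theta)=0$ otherwise. Our reference reward and reference channel are
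\[
r^\circ(\theta,a)=\sigma(\theta)\Bigl(\one\{a_1=a_2\}-\frac1L\Bigr),\qquad
P^\circ(a\mid\theta)=\frac{\rho_\theta}{L}\one\{a_1=a_2\}+\frac{1-\rho_\theta}{L^2},
\]
where $\rho_1=1/2$ and $\rho_\theta=0$ for $\theta\ne1$.

Let $\alpha>0$ be small, and let $r_1,r_2,\dots\in\mathcal H$ satisfy $\|r_j\|_\infty\le2$. In this subsection and the next, constants in $O(\cdot)$ depend only on $M$ and $L$. We want the $j$th pair of symbols to have law $P^\circ+\alpha^2r_j$ given $\theta$. If the pairs were simply independent given $\theta$, a single sensor could learn $\theta$ from the biases of its symbols. We prevent this by passing the biases through a weak private signal.

Let $\theta$ be uniform. Given $\theta$, let $V_1,V_2\in[M]$ be independent with
\[
P(V_i=v\mid\theta)=\frac{1-\alpha}{M}+\alpha\one\{v=\theta\}.
\]
Decompose
\[
r_j(\theta,a)=r_j^{(0)}(\theta,a)+r_j^{(1)}(\theta,a_1)+r_j^{(2)}(\theta,a_2),
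\]
where $r_j^{(i)}$ is the average of $r_j$ over the other sensor's symbol. Then $r_j^{(0)}$ has zero row and column sums, and $r_j^{(i)}$ sums to zero over $a_i$. Define
\[
\hat r_j^{(i)}(v,a_i)=\frac1\alpha\Bigl(r_j^{(i)}(v,a_i)-\frac{1-\alpha}M\sum_{\theta'}r_j^{(i)}(\theta',a_i)\Bigr),
\]
so that $E[\hat r_j^{(i)}(V_i,a_i)\mid\theta]=r_j^{(i)}(\theta,a_i)$.

Given $(\theta,V_1,V_2)=(\theta,v_1,v_2)$, draw the following pairs independently. The pair $(Y_1,Y_2)$ is as in Lemma \ref{lem:lock}, with a prime $p>\max\{M,\alpha^{-2}\}$. For each $j$, the pair $A_j=(A_{1j},A_{2j})$ has law
\begin{equation}\label{eq:box}
P^\circ(a\mid\theta)+\alpha^2\bigl[r_j^{(0)}(\theta,a)+\hat r_j^{(1)}(v_1,a_1)+\hat r_j^{(2)}(v_2,a_2)\bigr].
\end{equation}
This expression sums to one and equals $P^\circ(a\mid\theta)+O(\alpha)$, so it is a probability distribution for small $\alpha$. Sensor $i$ observes
\[
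X_i=(V_i,Y_i,A_{i1},A_{i2},\dots).
\]
Summing \eqref{eq:box} over one symbol, and averaging it over $(v_1,v_2)$, gives two properties.
\begin{itemize}
\item[(P1)] Given $(\theta,V_1,V_2)$, the law of $(Y_i,A_{i1},A_{i2},\dots)$ is a product measure that depends only on $V_i$. Each value of $A_{ij}$ has probability $1/L+O(\alpha)$.
\item[(P2)] Given $\theta$ alone, $A_j$ has law $P^\circ(\cdot\mid\theta)+\alpha^2r_j(\theta,\cdot)$.
\end{itemize}

\subsection{The Structure of Good Quantizers}

All probabilities in this subsection refer to the main mode. For quantizer outputs $U=(U_1,U_2)$, put $\Phi_r(U)=E\,r(\theta,U)$. For a permutation $\pi$ of $[L]$, write $\pi A_j=(\pi(A_{1j}),\pi(A_{2j}))$. The next lemma shows that combining coordinates never helps. It has no additive error term, which is what allows $\alpha$ to remain fixed as $\eps\to0$.

\begin{lemma}\label{lem:rigid}
There are $\alpha_0,\kappa>0$, depending only on $M$ and $L$, such that the following holds whenever $\alpha\le\alpha_0$ and $\|r-r^\circ\|_\infty\le\alpha$. For every pair of quantizers there are an index $j$ and a permutation $\pi$ with
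\begin{equation}\label{eq:rigid}
\Phi_r(U)\le\Phi_r(\pi A_j)-\kappa\delta,\qquad\text{where }\ \delta=\sum_{i=1}^2P\bigl(U_i\ne\pi(A_{ij})\bigr).
\end{equation}
\end{lemma}

The proof uses a weak form of the Friedgut--Kalai--Naor theorem \cite{FKN,ADFS}. We include the short argument because our coordinates are not identically distributed.

\begin{lemma}\label{lem:fkn}
Let $F$ be a $\{0,1\}$-valued random variable and let $Z_1,Z_2,\dots$ be independent. Put $F_j=E[F\mid Z_j]-EF$, $s_j=EF_j^2$, $s=\sum_js_j$ and $\ell=EF+\sum_jF_j$. Then $s(s-\max_js_j)\le C\|F-\ell\|_2$ for an absolute constant $C$.
\end{lemma}

\begin{IEEEproof}
We have $|F_j|\le1$ and $s\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $E\exp(\pm\sum F_j)\le e$ and $E\exp(\sum F_j^2)\le e^2$. Thus $\ell$ and $Q=(\sum F_j)^2-\sum F_j^2$ have $L^4$ norms bounded by absolute constants. Both $\ell$ and $\ell^2-Q$ are sums of functions of one coordinate each, so both are orthogonal to $Q$. Since $F^2=F$,
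\[
EQ^2=E[(\ell^2-\ell)Q]=E[(\ell-F)(\ell+F-1)Q]\le C\|F-\ell\|_2
\]
by H\"older's inequality. Finally, $EQ^2=2\sum_{j\ne k}s_js_k\ge2s(s-\max_js_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rigid}]
Let $f(X_1),g(X_2)\in\mathbb R^L$ be the indicator vectors of $U_1,U_2$, and put
\[
\Psi(U)=M\Phi_{r^\circ}(U)=E[f\cdot g\mid\theta=1]-E[f\cdot g\mid\theta=2].
\]
By (P2), $\Psi(\pi A_j)=\psi+O(\alpha)$ for all $j$ and $\pi$, where $\psi=(1-1/L)/2$.

\emph{Step 1: a correlation bound.} Condition on $(\theta,V_1,V_2)=(\theta,v_1,v_2)$. Any bounded vector-valued function $F$ of $X_1$ has an orthogonal decomposition
\[
F=EF+F^\lin+F^\res,\qquad F^\lin=\sum_j\bigl(E[F\mid A_{1j}]-EF\bigr).
\]
By (P1), the decomposition and the norms of its terms depend only on $v_1$. Decompose a function $G$ of $X_2$ in the same way.

The conditional expectation operator between the two sensors is a tensor product of operators on single coordinates. Each factor fixes constants and maps mean-zero functions to mean-zero functions. On the latter its norm is at most $\alpha$ for the coordinate $Y$, by Lemma \ref{lem:lock}, and $\rho_\theta+O(\alpha)$ for each $A_j$, by \eqref{eq:box}. Hence, in the orthogonal expansion by subsets of coordinates, components of $F$ and $G$ on different subsets are uncorrelated, and on a common subset these norms multiply (cf.\ \cite{Mos}). Every component of $F^\res$ involves $Y$ or at least two of the $A_j$. Therefore
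\begin{equation}\label{eq:corr}
|E[F\cdot G]-EF\cdot EG|\le(\rho_\theta+O(\alpha))\|F^\lin\|_2\|G^\lin\|_2+(\rho_\theta^2+O(\alpha))\|F^\res\|_2\|G^\res\|_2 .
\end{equation}

\emph{Step 2: quantizers close to a coordinate.} Fix $j$ and $\pi$. Let $B_i=\pi(A_{ij})$, with indicator vector $b_i$, and let $\delta_i=P(U_i\ne B_i)$, so that $\delta=\delta_1+\delta_2$. With $e_1=f-b_1$ and $e_2=g-b_2$,
\begin{equation}\label{eq:split}
f\cdot g-b_1\cdot b_2=e_1\cdot b_2+b_1\cdot e_2+e_1\cdot e_2 .
\end{equation}
Let $\delta_i(v)=P(U_i\ne B_i\mid V_i=v)$. As $V_i$ is uniform, $\delta_i(v)\le M\delta_i$ and $E[\delta_i(V_i)\mid\theta]=(1+O(\alpha))\delta_i$.

Given $(\theta,V_2,X_1)$, the probability that $B_2=u$ is $\rho_\theta\one\{u=B_1\}+(1-\rho_\theta)/L+O(\alpha)$. Also $e_1=0$ when $U_1=B_1$. It follows that
\[
E[e_1\cdot b_2\mid\theta]=-(\rho_\theta+O(\alpha))\delta_1,
\]
and likewise for $b_1\cdot e_2$. The first two terms of \eqref{eq:split} thus contribute $-(1/2+O(\alpha))\delta$ to $\Psi(U)-\Psi(\pi A_j)$.

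For the last term, condition as in Step 1. Then $|Ee_i|=O(\delta)$ and $\|e_i\|_2^2=2\delta_i(v_i)$. Let $x$ be one entry of $e_i$. Its linear part is a sum of independent mean-zero terms $x_k$, each a function of a symbol whose values have probability at least $1/(2L)$. So $Ex_k^4\le2L(Ex_k^2)^2$, and $\|x^\lin\|_4^4\le(3+2L)\|x^\lin\|_2^4$. From
\[
\|x^\lin\|_2^2=E[x\,x^\lin]\le\|x\|_{4/3}\|x^\lin\|_4
\]
we obtain $\|e_i^\lin\|_2=O(\delta^{3/4})$. Now \eqref{eq:corr} gives
\[
|E[e_1\cdot e_2\mid\theta,v_1,v_2]|\le O(\delta^{3/2})+(\rho_\theta^2+O(\alpha))\bigl(\delta_1(v_1)+\delta_2(v_2)\bigr).
\]
Averaging over $(v_1,v_2)$ and collecting terms,
\[
\Psi(U)-\Psi(\pi A_j)\le-\bigl(\tfrac14-O(\alpha)-O(\sqrt\delta)\bigr)\delta .
\]
Replacing $r^\circ$ by $r$ changes $\Phi_{r^\circ}(U)-\Phi_{r^\circ}(\pi A_j)$ by at most $2\alpha\delta$. Hence there is $\beta=\beta(M,L)>0$ such that, for small $\alpha$, inequality \eqref{eq:rigid} holds with the constant $1/(8M)$ whenever $\delta\le\beta$.

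\emph{Step 3: good quantizers are close to a coordinate.} Suppose that $\alpha\le\tau$ and $\Psi(U)\ge\psi-\tau$. We show that $\delta=o(1)$ for some $j$ and $\pi$. Here $o(1)$ tends to zero with $\tau$, uniformly in $\alpha$, the sequence $(r_j)$ and the quantizers.

Let $\Gamma(v_1,v_2)$ be the value of $E[f\cdot g]-Ef\cdot Eg$ given $(1,v_1,v_2)$. By (P1) the products of means are the same under $\theta=1$ and $\theta=2$, and the law of $(V_1,V_2)$ given $\theta$ is uniform up to $O(\alpha)$. Applying \eqref{eq:corr} with $\theta=2$, we get
\[
\Psi(U)=M^{-2}\sum_{v_1,v_2}\Gamma(v_1,v_2)+O(\alpha).
\]
We have $\|f^\lin\|_2^2+\|f^\res\|_2^2=1-|Ef|^2=2\psi-|Ef-\bar u|^2$, where $\bar u=(1/L,\dots,1/L)$, and similarly for $g$. Applying \eqref{eq:corr} with $\theta=1$ and using $xy\le(x^2+y^2)/2$, we get
\[
\Gamma(v_1,v_2)\le\psi-\tfrac14\bigl(|Ef-\bar u|^2+|Eg-\bar u|^2\bigr)-\tfrac18\bigl(\|f^\res\|_2^2+\|g^\res\|_2^2\bigr)+O(\alpha).
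\]
There are only $M^2$ pairs $(v_1,v_2)$. For every one of them, therefore, $\Gamma(v_1,v_2)=\psi+o(1)$, both means are $\bar u+o(1)$, and both residuals have norm $o(1)$.

Fix $v_1$ and apply Lemma \ref{lem:fkn} to the entry $f_u$, for which $s=(1/L)(1-1/L)+o(1)$. It shows that $f_u$ is within $o(1)$ in $L^2$ of a function of a single symbol $A_{1,j(u)}$. Rounding that function to $\{0,1\}$, we find that the event $\{U_1=u\}$ agrees, up to probability $o(1)$, with an event determined by that symbol. Its probability is $1/L+o(1)$, so it has the form $\{A_{1,j(u)}=a(u)\}$.

The events $\{U_1=u\}$ are disjoint, while two events of this form with different indices intersect with probability $L^{-2}+o(1)$. So $j(u)$ does not depend on $u$, and the values $a(u)$ are distinct. Thus, given $V_1=v_1$, we have $U_1=\pi(A_{1j})$ with probability $1-o(1)$, for some $(j,\pi)$ depending only on $v_1$. Likewise $U_2=\pi'(A_{2j'})$ with probability $1-o(1)$, for some $(j',\pi')$ depending only on $v_2$.

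If $j\ne j'$, then $\Gamma(v_1,v_2)=o(1)$. If $j=j'$ and the permutations agree at $k$ points, then $\Gamma(v_1,v_2)=(k-1)/(2L)+o(1)$. Since $\Gamma(v_1,v_2)=\psi+o(1)$, we must have $(j,\pi)=(j',\pi')$. This holds for all $(v_1,v_2)$, so the common value depends on neither, and $\delta=o(1)$.

\emph{Step 4: conclusion.} Fix $\tau$ so small that Step 3 gives $\delta\le\beta$. If $\Psi(U)\ge\psi-\tau$, Step 2 applies. Otherwise, for any $j$ and $\pi$ and sufficiently small $\alpha$,
\[
\Phi_r(U)\le\Phi_r(\pi A_j)-\tau/M+O(\alpha)\le\Phi_r(\pi A_j)-\tau/(2M).
\]
As $\delta\le2$, the lemma holds with $\kappa=\min\{1/(8M),\tau/(4M)\}$.
\end{IEEEproof}

\subsection{The Calibration Mode and the Proof of Theorem \ref{thm:main}}

Fix $\alpha\le\min\{\alpha_0,1\}$ so small that (P1) guarantees $H(A_{ij}\mid V_i)\ge1/2$. Choose a function $y$ on $[L]^2$ that sums to zero, is close to $\one\{a_1=a_2\}-1/L$, and satisfies $y(a)=y(a')$ exactly when $h_0(a)=h_0(a')$. For small $\eta>0$, put
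\[
\nu_a(\theta)=\frac1M+\eta\,\sigma(\theta)y(a),\qquad
r^*(\theta,a)=\sigma(\theta)y(a)-\eta\Bigl(y(a)^2-\frac1{L^2}\sum_{a'}y(a')^2\Bigr).
\]
We can make these choices so that each $\nu_a$ is a probability distribution, $r^*\ne0$ and $\|r^*-r^\circ\|_\infty<\alpha$. Note that $r^*\in\mathcal H$. Since $\sum\sigma(\theta)=0$ and $\sum\sigma(\theta)^2=2$,
\[
\sum_\theta\nu_a(\theta)\bigl[r^*(\theta,a)-r^*(\theta,a')\bigr]=\eta\,(y(a)-y(a'))^2 .
\]
By continuity, there are $\Delta>0$ and an open neighborhood $\mathcal C$ of $r^*$ in the sphere $\{r\in\mathcal H:\|r\|=\|r^*\|\}$ such that every $r\in\mathcal C$ satisfies $\|r-r^\circ\|_\infty\le\alpha$ and
\begin{equation}\label{eq:margin}
\sum_\theta\nu_a(\theta)\bigl[r(\theta,a)-r(\theta,a')\bigr]\ge\Delta\qquad\text{whenever }h_0(a')\ne h_0(a).
\end{equation}
The set $\mathcal C$ has dimension $D-1$. Take $(r_j)$ to be a dense sequence in it.

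In the calibration mode, a pair $a$ is drawn uniformly from $[L]^2$, $\theta$ is drawn from $\nu_a$, and sensor $i$ observes $a_i$. The prior is again uniform, because $y$ sums to zero. The full model is in the main mode with probability $\omega$ and in the calibration mode otherwise, where $\omega>0$ is chosen so that $(1-\omega)\Delta/(4L^2)\ge2\omega$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $S_i$ record the mode, together with $a_i$ in the calibration mode and $(V_i,Y_i)$ in the main mode. In the calibration mode, $S_i$ is the whole observation. In the main mode, $(S_1,S_2)$ determines $\theta$, and the law of $X_i$ given $(\theta,S_1,S_2)$ depends only on $S_i$, by (P1) and the conditional independence of the coordinate pairs. This proves \eqref{eq:suff}.

For each $k$, define a cost by
\[
d_k(\theta,h_0(a))=\tfrac14\bigl(2-r_k(\theta,a)\bigr)\in[0,1].
\]
If $J>n$, give the remaining decisions cost $1$; we may assume that they are never used. Our benchmark for $d_k$ is the system with fusion rule $h_0$ in which sensor $i$ sends $a_i$ in the calibration mode and $A_{ik}$ in the main mode.

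Let $(T_1,T_2)$ be $\eps$-optimal, with $2\eps<\omega$. For each $k$ there is a system based on $(T_1,T_2)$ whose risk under $d_k$ exceeds that of the benchmark by at most $2\eps$.

This system must decide $h_0(a)$ on every calibration pair $a$. Otherwise, by \eqref{eq:margin}, it loses at least $(1-\omega)\Delta/(4L^2)\ge2\omega$ against the benchmark in the calibration mode, and it can gain at most $\omega$ in the main mode. Because $h_0$ has distinct rows and columns, each quantizer is then one-to-one on the $L$ calibration symbols. After relabeling the quantizer outputs, the fusion rule is $h_0$.

The excess risk over the benchmark is now $(\omega/4)[\Phi_{r_k}(A_k)-\Phi_{r_k}(U)]$. Put $r_j^\pi(\theta,a)=r_j(\theta,\pi^{-1}a_1,\pi^{-1}a_2)$. By (P2) and the invariance of $P^\circ$ under $\pi$,
\[
M\Phi_{r_k}(\pi A_j)=\ip{r_k}{P^\circ}+\alpha^2\ip{r_k}{r_j^\pi},
\]
with the inner product extended to all functions on $[M]\times[L]^2$. Since $\|r_j^\pi\|=\|r_k\|$, Lemma \ref{lem:rigid} provides $j$ and $\pi$ such that
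\[
\frac{\alpha^2}{2M}\|r_k-r_j^\pi\|^2+\kappa\delta\le\frac{8\eps}{\omega}.
\]
So, for a constant $C_1$ independent of $\eps$ and $k$, we have $\|r_k-r_j^\pi\|\le C_1\sqrt\eps$, and in the main mode $A_{ij}$ can be recovered from $T_i$ with error probability at most $C_1\eps$.

A dense subset of $\mathcal C$ contains $N\ge c_1\eps^{-(D-1)/2}$ points at mutual distances greater than $2C_1\sqrt\eps$, where $c_1>0$ is independent of $\eps$. Different points among these yield different pairs $(j,\pi)$, and so they yield a set $I$ of at least $N/L!$ indices $j$. Condition on the main mode. For small $\eps$, Fano's inequality gives $H(A_{ij}\mid T_i)\le1/4$ for $j\in I$. On the other hand, (P1) gives
\[
H\bigl((A_{ij})_{j\in I}\bigr)\ge\sum_{j\in I}H(A_{ij}\mid V_i)\ge|I|/2 .
\]
Thus $T_i$ has entropy at least $|I|/4$ in the main mode, and $H(T_i)\ge\omega N/(4\,L!)$ in the full model. The last assertion of the theorem follows from Theorem \ref{thm:upper}.
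\end{IEEEproof}

\subsection{Examples}

\begin{example}
Consider binary detection under the probability of error, with the prior unknown when the data are reduced. For $M=J=2$ and a uniform prior, either a cost makes a constant decision optimal, or its risk is a constant plus $\lambda$ times the probability of error under some prior, after relabeling the decisions if necessary. Here $\lambda\le1$, and every prior arises with $\lambda=1/2$. Since $D=2$, coming within $\eps$ of the best $L$-level system for all priors takes $\Theta(\eps^{-1/2})$ bits per sensor in the worst case, for each fixed $L$. With conditionally independent observations, a likelihood ratio stored in $O(\log(1/\eps))$ bits is enough.
\end{example}

\begin{example}
Keep two hypotheses and one-bit quantizers, but allow a third decision with arbitrary costs, such as deferring judgment. The worst case becomes $\Theta(\eps^{-3/2})$ bits. With four or more decisions it is $\Theta(\eps^{-5/2})$ bits. In contrast, the statistic in Proposition \ref{prop:hci} does not depend on the number of decisions.
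\end{example}

\section{A Lower Bound for Many Hypotheses}\label{sec:M}

Theorem \ref{thm:main} concerns small losses. When the parameter takes many values, even avoiding an almost total loss can require a very large statistic. This remains so if only one sensor reduces its data and that sensor is given many more levels.

\begin{theorem}\label{thm:M}
Let $0<\tau<1/4$, $L'\ge2$ and $M\ge4L'/\tau^2$, and put
\[
q=\Bigl\lceil\frac{\ln(\sqrt{L'}/\tau)}{2\tau}\Bigr\rceil,\qquad
N=\Bigl\lfloor\exp\Bigl(\frac{\tau^2M}{4qL'}\Bigr)\Bigr\rfloor .
\]
There are a finite model with a uniform prior and functions $\phi_1,\dots,\phi_N:[M]\to\{\pm1\}$ with the following properties.
\begin{enumerate}
\item There are statistics $S_1,S_2$ that satisfy \eqref{eq:suff} and retain $2\log_2(2M)$ bits.
\item For each $j$, one-bit quantizers of the raw data determine $\phi_j(\theta)$ with error probability $\tau$.
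\item If $H(T_1)\le\tau^2N/4$, then for at least half of the indices $j$, every estimate of $\phi_j(\theta)$ from an $L'$-level quantization of $T_1$ and the whole of $X_2$ has error probability at least $1/2-\tau$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $\lambda=\tau/\sqrt{L'}$, so that $\lambda^2M\ge4$ and $(1-2\tau)^q\le\lambda$. We first choose the functions so that
\begin{equation}\label{eq:bias}
\Bigl|E\prod_{k\in I}\phi_k(\theta)\Bigr|\le\lambda\qquad\text{for all }I\subseteq[N]\text{ with }1\le|I|\le q .
\end{equation}
For independent random signs $\phi_k(\theta)$, Hoeffding's inequality bounds the probability that this fails by $2N^qe^{-\lambda^2M/2}\le2e^{-\lambda^2M/4}<1$. So a suitable choice exists.

Take $(Y_1,Y_2)$ from Lemma \ref{lem:lock}, with $M<p<2M$. Independently, let $A$ be uniform on $\{\pm1\}^N$ and let $\xi_1,\dots,\xi_N$ be independent signs with $P(\xi_k=-1)=\tau$. Put
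\[
B_k=A_k\xi_k\phi_k(\theta),\qquad X_1=(Y_1,A),\qquad X_2=(Y_2,B).
\]
Given $(\theta,Y_1,Y_2)$, each of $A$ and $B$ is uniform. Hence $S_i=Y_i$ gives property 1. The estimate $A_jB_j$ gives property 2.

For property 3, regard the observations as elements of the group $\mathbb F_p^2\times\{\pm1\}^N$. Then $X_1$ is uniform, and it is independent of the pair consisting of $\theta$ and the difference between $X_2$ and $X_1$. The form $(F,G)\mapsto E[\phi_j(\theta)\overline{F(X_1)}G(X_2)]$ is therefore diagonal in the basis of characters. Its eigenvalue at a character $\chi$ of $\mathbb F_p^2$ and a set $I\subseteq[N]$ is
\[
(1-2\tau)^{|I|}\,E\Bigl[\chi(Y_2-Y_1)\prod_{k\in I\triangle\{j\}}\phi_k(\theta)\Bigr].
\]
If $\chi$ is nontrivial, the modulus is at most $p^{-1/2}\le\lambda$. If $|I|\ge q$, it is at most $\lambda$ because of the first factor. If $\chi$ is trivial, $|I|<q$ and $I\ne\{j\}$, it is at most $\lambda$ by \eqref{eq:bias}. Only the character $A_j$ remains.

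Let $U$ be an $L'$-level function of $T_1$, and let $h(U,X_2)\in\{\pm1\}$ be an estimate with error probability $P_e$. Apply the diagonalization to $F=\one\{U=u\}$ and $G=h(u,\cdot)$, use the Cauchy--Schwarz inequality, and sum over $u$. This gives
\[
1-2P_e\le\sum_u\bigl|E[A_j\one\{U=u\}]\bigr|+\lambda\sum_u\sqrt{P(U=u)}\le m_j+\tau,
\]
where $m_j=E|E[A_j\mid T_1]|$. By Pinsker's inequality and the independence of the $A_j$,
\[
\sum_jm_j^2\le2\sum_jI(A_j;T_1)\le2H(T_1)\le\tau^2N/2 .
\]
So $m_j\le\tau$ for at least half of the indices, and for these $P_e\ge1/2-\tau$.
\end{IEEEproof}

Taking $L'=L$ and $2\tau<1/2-\eps$, with the costs $\one\{\text{decision}\ne\phi_j(\theta)\}$, and comparing with Theorem \ref{thm:upper}, we obtain the following.

\begin{corollary}
For fixed $L\ge2$ and $0<\eps<1/2$, we have $b^*(M,L,2,\eps)=2^{\Theta(M)}$ as $M\to\infty$.
\end{corollary}

The range of $\eps$ cannot be enlarged. With two decisions the better constant decision is always within $1/2$ of optimal, so $b^*(M,L,2,1/2)=0$.

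For fixed $\tau$ and $0<\beta<1$, Theorem \ref{thm:M} still requires $\exp(\Omega(M^\beta/\log M))$ retained bits when $L'\le M^{1-\beta}$. A sufficiently large power of $M$ removes the obstruction in every model, by a standard entropy increment argument (cf.\ \cite{Tao}).

\begin{proposition}
For every model and $\eps>0$ there are local statistics with at most $M^{(\ln L)/(2\eps^2)}$ values each which, if sent to the fusion center in full, attain risk at most $R(d)+\eps$ for every cost $d$.
\end{proposition}

\begin{IEEEproof}
Start with constant statistics. While some pair of $L$-level quantizers has $I(\theta;U_1,U_2\mid T_1,T_2)>2\eps^2$ nats, append $U_i$ to $T_i$. By the chain rule this happens at most $(\ln M)/(2\eps^2)$ times. Afterwards, for any system, the fusion center can draw $\tilde U$ from the conditional law of $(U_1,U_2)$ given $(T_1,T_2)$. By Pinsker's inequality, $(\theta,\tilde U)$ is within $\eps$ of $(\theta,U_1,U_2)$ in total variation. The Bayes rule based on $(T_1,T_2)$ does at least as well as $h(\tilde U)$.
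\end{IEEEproof}

Thus, for fixed $L$ and $\eps<1/2$, messages of $\Theta(\log M)$ bits are necessary and sufficient in the worst case for a reduction to polynomially many bits to compete with $L$-level quantization of the raw data.

\section{Conclusion and Discussions}\label{sec:end}

Under the conditions of \cite{XZC}, with a finite hidden variable, one small statistic serves every cost. For general dependent observations, the best that can be guaranteed is a list of quantizer outputs, up to a constant factor as $\eps\to0$ and up to a constant in the exponent as $M\to\infty$. The existence of small locally and globally sufficient statistics does not change this. More general conditions for structural optimality can therefore identify further tractable models, but they cannot yield a substantial cost-independent reduction for all models.

The lower bounds are worst-case statements about constructed models, and they do not say how much reduction is possible in a particular physical model. We have not optimized the constants in Theorem \ref{thm:main}. We also have not determined $b^*$ when $M$ grows and $\eps$ shrinks together, or the exponent for more than two sensors. Finally, the calibration argument uses the fact that the reduced system has exactly $L$ levels, and we do not know how the exponent $(D-1)/2$ changes if it is given a few more.

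\end{document}
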